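# Identification of Linearly Substitutable Languages of Affine and S-Attributed Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Letters of an infinite alphabet often carry numbers that depend on one another, such as matching names, lengths, offsets and checksums. We introduce *linear substitutability*, a closure property of such languages that coincides with the substitutability of Clark and Eyraud (2007) when letters carry no numbers. We consider non-circular attribute grammars with total semantic functions and without empty or unit rules. We prove that their linearly substitutable languages are identifiable in the limit from positive data, provided that the semantic functions are affine or that all attributes are synthesized. In the latter case the functions are arbitrary. The learner is given neither the underlying context-free grammar nor the number of attributes. Its hypotheses are recognizers rather than grammars, and they are updated and evaluated in polynomial time. For two-pass affine grammars with at most two nonterminals per rule body, a sample of size polynomial in the size and thickness of the grammar suffices. Ordinary substitutability is not sufficient for identification.

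**Keywords:** Identification in the limit; Substitutable; Attribute grammars; Infinite alphabets; Integer lattices

## 1. Introduction

Grammatical inference over infinite alphabets has mainly followed two lines. In the first, each letter is tested separately by a predicate, as in symbolic automata (Argyros and D'Antoni, 2018; Fisman et al., 2022). In the second, letters are stored in registers and compared (Moerman et al., 2017; Nakanishi et al., 2022; Balachander et al., 2024). Numaya et al. (2023) took the first line to context-free languages (CFLs) and positive data, by running predicate learners inside Clark and Eyraud's (2007) learner for substitutable CFLs. Their grammars cannot relate two letters. They observed that even the palindromes with a center marker are therefore excluded, and asked for learning results on richer formalisms.

One of the applications they mention is test generation (Maurer, 1990), which needs more than the comparison of letters. A message may state the length of a record or the checksum of its payload. Such values are computed along a derivation tree, and the standard formalism for this is Knuth's (1968) attribute grammar. Kalita et al. (2022) synthesize semantic functions from examples, and Steinhöfel and Zeller (2022) mine constraints on inputs, but both start from a given context-free grammar. A learner that sees only strings has to cope with hidden trees and hidden attributes together. Moreover, any finite sample exhibits only finitely many lengths, so substituting observed phrases for one another cannot produce all the others.

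This paper shows that the difficulty is overcome by reading substitutability as a statement of linear algebra. We regard a pair of a context and a substring as an integer vector. A language is *linearly substitutable* if every pair that is an integer combination of accepted pairs is accepted. For non-circular attribute grammars with total semantic functions and no empty or unit rules, we prove the following.

- A single learner identifies every linearly substitutable language generated by an affine grammar, or by an S-attributed grammar with arbitrary semantic functions (Theorem 14).
- Its hypotheses are recognizers, which are updated and evaluated in deterministic polynomial time (Theorem 16). For affine targets, a slower learner converges to an attribute grammar (Corollary 15).
- For two-pass affine grammars with at most two nonterminals per body, the required data are polynomial in the size and thickness of the grammar (Theorem 18).

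The class contains all nonempty ε-free substitutable CFLs over a finite alphabet, the center-marked palindromes over the integers, and languages that are not context-free even on a finite subalphabet. The results also hold when linearity is required only at specified kinds of cuts, such as well-bracketed ones, if the grammar respects this choice. This covers a format of nested records with names, lengths, offsets and a checksum. We know of no earlier theorem that identifies both the syntax and such arithmetic from positive strings.

Several ingredients have precedents. Helmbold et al. (1992) learn an integer lattice by closure from positive examples, and finite-rank arguments underlie the learning of weighted automata (Beimel et al., 2000). Our typed cuts are modelled on the guarded substitutability of Yoshinaka (2008) and Kuriyama (2026). Clark et al. (2010) also learn CFLs with hypotheses that keep a table of contexts for each substring. Our key identity (Lemma 12) has the form of the Boolean sum of two interpolation operators (Gordon, 1971).

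## 2. Preliminaries

### 2.1. Identification in the limit from positive data

A *presentation* of a nonempty language $L$ is an infinite sequence whose set of members is $L$. A learner reads it one string at a time and outputs a finite description of a language after each. It *identifies* a class in the limit if, on every presentation of every $L$ in the class, its outputs are eventually one fixed description of $L$ (Gold, 1967).

**Theorem 1 (Angluin, 1980)** *If a class is identifiable in the limit from positive data, then each member $L$ has a finite subset that is contained in no member $L'\subsetneq L$.*

### 2.2. Languages and grammars

Fix a finite set of *tags*, each with an arity $d\ge0$. A *letter* $\mathsf a(z_1,\dots,z_d)$ is a tag with $d$ integer *fields*, and $\Sigma$ is the set of all letters. A *context* is a pair $c=\langle u,v\rangle$ of strings, and $c\odot x=uxv$. We write $\mathrm{Sub}(L)$ and $\mathrm{Con}(L)$ for the sets of all $x\ne\varepsilon$ and all $c$, respectively, that occur in decompositions $c\odot x\in L$ with $x\ne\varepsilon$. The size $\|w\|$ is the length $|w|$ plus the number of bits in the fields of $w$, and $\|W\|=\sum_{w\in W}\|w\|$. A language $L$ is *substitutable* if $c\odot x,\ c\odot y,\ c'\odot x\in L$ implies $c'\odot y\in L$ for nonempty $x,y$.

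The *shape* $\bar x$ of a string or context $x$ is obtained by erasing its fields. For a shape $q$ with $d$ field positions, let $M_q=\mathbb Z^{1+d}$. The *vector* $\hat x\in M_{\bar x}$ consists of $1$ followed by the fields of $x$. We call the first coordinate the *weight*. If the $x_i$ have a common shape and the integers $\alpha_i$ sum to $1$, the *affine combination* $\sum_i\alpha_ix_i$ is the string or context with vector $\sum_i\alpha_i\hat x_i$. A *lattice* is a subgroup of some $\mathbb Z^d$. Every generating set of a lattice contains a finite generating set.

An *attribute grammar* $G$ is built on a context-free grammar over the tags, with start symbol $S$. There are no useless nonterminals, and no rule body is empty or a single nonterminal. Each nonterminal has finitely many *inherited* and *synthesized* attributes with integer values, and $S$ has no inherited ones. Each rule has inputs and outputs.

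- The *inputs* are a vector $z$ of freely chosen integer *parameters*, the inherited attributes of the head, and the synthesized attributes of the body nonterminals.
- The *outputs* are the synthesized attributes of the head, the inherited attributes of the body nonterminals, and the fields of the body tags. Each is given by a total *semantic function* of some of the inputs.

An *$N$-tree* $\rho$ is a derivation tree from $N$ with a choice of parameters at each node, where a node is an application of a rule. An *$N$-environment* $\kappa$ is an $S$-tree with one $N$-subtree replaced by a hole $\square$, and $\kappa[\rho]$ is the result of filling the hole. All grammars are *non-circular*: the dependencies in every $S$-tree are acyclic. Each $S$-tree therefore evaluates to a string, its *yield*, and $\mathrm L(G)$ is the set of yields. A tree with $n$ tags has fewer than $2n$ nodes.

The yield of $\kappa[\rho]$ splits at the hole as
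$$c(\kappa,\rho)\odot x(\kappa,\rho).$$
The shapes of the two parts depend only on $\kappa$ and $\rho$, respectively, and are written $\bar\kappa$ and $\bar\rho$. The fields of either part may depend on both.

We say that $G$ is

- *affine* if each semantic function is an integer linear combination of inputs plus an integer constant;
- *two-pass* if it is affine and no function defining a synthesized attribute uses an inherited one;
- *S-attributed* if it has no inherited attributes;
- *multi-affine* if it is S-attributed and each semantic function is affine in $z$, and in the attribute vector of each body nonterminal, when the other vectors are fixed.

For affine $G$, the size $\|G\|$ is the length of its description, with coefficients in binary.

**Example 1** The rules $S\to\mathsf a(z)\,S\,\mathsf a(z)\mid\#$ generate the language $L_{\rm pal}$ of center-marked palindromes over $\mathbb Z$.

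The next grammar generates a language $L_{\rm rec}$ of nested records. Here $Y$ has an inherited offset $o$, a synthesized length $\ell$ and a synthesized sum $k$. Subscripts refer to the body.
$$\begin{array}{ll}
S\to \mathsf{begin}(\ell_1)\ Y_1\ \mathsf{end}(k_1+256z) & o_1=1\\
Y\to Y_1Y_2 & o_1=o,\ \ o_2=o+\ell_1,\ \ \ell=\ell_1+\ell_2,\ \ k=k_1+k_2\\
Y\to \mathsf{open}(o,\ell_1,z)\ Y_1\ \mathsf{close}(z) & o_1=o+1,\ \ \ell=\ell_1+2,\ \ k=k_1\\
Y\to \mathsf{val}(o,z) & \ell=1,\ \ k=z
\end{array}$$
One of its strings is $\mathsf{begin}(4)\,\mathsf{val}(1,200)\,\mathsf{open}(2,1,7)\,\mathsf{val}(3,60)\,\mathsf{close}(7)\,\mathsf{end}(4)$.

Finally, a right-linear grammar with two synthesized counters generates
$$L_{\rm cnt}=\{\,\mathsf h(|y|_{\mathsf a}-|y|_{\mathsf b},\,|y|_{\mathsf b}-|y|_{\mathsf c})\,y\mid y\in\{\mathsf a,\mathsf b,\mathsf c\}^*\,\},$$
where $|y|_{\mathsf a}$ counts the occurrences of $\mathsf a$. Its restriction to the four letters $\mathsf h(0,0),\mathsf a,\mathsf b,\mathsf c$ is not context-free. All three grammars are two-pass.

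### 2.3. Our learning target

Numaya et al. (2023, Proposition 5) show that substitutability and learnable predicates do not by themselves give identifiability. Here a stronger obstruction appears, because it does not help to make the strings of each single shape easy to learn. The proof is in Appendix A.

**Proposition 2** *For a suitable set of tags, neither of the following classes is identifiable in the limit from positive data.*

*(a) The substitutable languages that are closed under affine combinations and generated by affine S-attributed grammars.*

*(b) The substitutable languages over tags of arity $0$ generated by affine S-attributed grammars whose rules may also test attributes for equality.*

Part (b) is our reason for requiring total semantic functions. Part (a) shows that we need a condition linking the arithmetic of different shapes.

A *cut* is a pair $(c,x)$ of a context and a nonempty string. Let $M$ be the direct sum of the groups $M_q$ over all context shapes and all nonempty string shapes. The vector of a cut is
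$$[c,x]=\hat c+\hat x\in M.$$
A *typing* $\theta$ is a partial function from pairs of a context shape and a string shape to labels, whose domain and values are computable in polynomial time. The *type* of $(c,x)$ is $\theta(\bar c,\bar x)$. The principal case is the total constant typing $\theta_0$, which gives the learner no information.

**Definition 3** *Let $H_\lambda(L)$ be the subgroup of $M$ generated by the vectors of the cuts $(c,x)$ of type $\lambda$ with $c\odot x\in L$. A language $L$ is* $\theta$-linear *if, for every $\lambda$ and every cut $(c,x)$ of type $\lambda$,*
$$[c,x]\in H_\lambda(L)\implies c\odot x\in L.$$
*It is* linearly substitutable *if it is $\theta_0$-linear.*

For instance, let a linearly substitutable language contain $\mathsf h(n)\mathsf a^n$ for $n=1,2,3$. Abbreviating $\langle u,\varepsilon\rangle$ to $u$, we have
$$[\mathsf h(4)\mathsf a,\mathsf a^3]=2[\mathsf h(3)\mathsf a,\mathsf a^2]-[\mathsf h(2)\mathsf a,\mathsf a]+[\mathsf h(3),\mathsf a^3]-2[\mathsf h(2),\mathsf a^2]+[\mathsf h(1),\mathsf a].$$
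So the language contains $\mathsf h(4)\mathsf a^4$, which has both a new shape and a new letter.

Call a map from strings or contexts to an abelian group *shapewise affine* if, on each shape, it is a homomorphism applied to the vector.

**Lemma 4** *$L$ is $\theta$-linear if and only if for each $\lambda$ there are shapewise affine maps $f,g$ into an abelian group $A$ such that $c\odot x\in L\iff f(c)=g(x)$ for all cuts of type $\lambda$.*

**Proof** If $L$ is $\theta$-linear, take $A=M/H_\lambda(L)$, $f(c)=\hat c$ and $g(x)=-\hat x$. Conversely, $f$ and $-g$ together define a homomorphism $M\to A$ that sends $[c,x]$ to $f(c)-g(x)$. It vanishes on $H_\lambda(L)$. ■

**Proposition 5** *Linearly substitutable languages are substitutable. The converse holds if all tags have arity $0$.*

**Proof** The first claim follows from
$$[c',y]=[c',x]+[c,y]-[c,x].\tag{1}$$
For the converse, put two members of $\mathrm{Sub}(L)$ in the same class if they have the same contexts. Let $A$ be the free abelian group on these classes and two further generators. Let $g(x)$ be the class of $x$, and let $f(c)$ be the unique class that $c$ accepts. Send strings outside $\mathrm{Sub}(L)$ to one further generator and contexts outside $\mathrm{Con}(L)$ to the other. With arity $0$ every map is shapewise affine, so Lemma 4 applies. ■

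**Definition 6** *A grammar* respects *$\theta$ if each nonterminal $N$ has a label $\lambda_N$ with $\theta(\bar\kappa,\bar\rho)=\lambda_N$ for all $N$-environments $\kappa$ and $N$-trees $\rho$. The class $\mathcal L_\theta$ consists of the $\theta$-linear languages generated by an affine or S-attributed grammar that respects $\theta$.*

Every grammar respects $\theta_0$. For arity $0$, the class $\mathcal L_{\theta_0}$ is thus the class of nonempty ε-free substitutable CFLs.

**Example 2** When applying Lemma 4, we may add conditions on $c$ alone or on $x$ alone by giving them their own direct summands of $A$. These may be restrictions on the shape and, for each shape, affine equations or congruences on the fields.

For $L_{\rm pal}$, the equality of two mirror positions that both lie in $c$, or both in $x$, is such a condition. Let $g(x)$ be the vector of what remains of $x$ after deleting its internal mirror pairs. The context dictates this remainder by copying some of its own fields, and we let $f(c)$ be the vector it dictates. Hence $L_{\rm pal}\in\mathcal L_{\theta_0}$.

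For $L_{\rm cnt}$, give $\mathsf a,\mathsf b,\mathsf c,\mathsf h(i,j)$ the values $(1,0),(-1,1),(0,-1),(-i,-j)$. Let $g(x)$ be the total value of $x$, and $f(c)$ minus the total value of $c$. One further coordinate checks that $x$ begins with $\mathsf h$ exactly when the left part of $c$ is empty. Hence $L_{\rm cnt}\in\mathcal L_{\theta_0}$.

For $L_{\rm rec}$, let $\theta_{\rm br}(t,r)$ be defined, with a single label, exactly when $r$ is well bracketed with respect to $\mathsf{begin}/\mathsf{end}$ and $\mathsf{open}/\mathsf{close}$. In an accepted cut of this type, either $c$ is empty or $x$ has the shape of a $Y$-tree, and one coordinate distinguishes the two cases. The first case involves conditions on $x$ alone. In the second, let $c=\langle u,v\rangle$ contain $\mathsf{begin}(\ell)$ and $\mathsf{end}(k)$, and let "sum" add up the second fields of the $\mathsf{val}$ letters. In $\mathbb Z^2\times\mathbb Z/256\mathbb Z$, put
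$$f(c)=(|u|,\ \ell+2-|uv|,\ k-\mathrm{sum}(uv)),\qquad g(x)=(\text{first offset in }x,\ |x|,\ \mathrm{sum}(x)).$$
Given $f(c)=g(x)$, every remaining requirement is an affine condition on $c$ alone or on $x$ alone. Hence $L_{\rm rec}\in\mathcal L_{\theta_{\rm br}}$.

Let $V_q(L)\subseteq M_q$ be the lattice generated by the vectors of the strings of $L$ of shape $q$.

**Lemma 7** *If $L\in\mathcal L_\theta$ and $\hat w\in V_{\bar w}(L)$, then $w\in L$.*

**Proof** Write $\hat w=\sum_i\alpha_i\hat w_i$ with $w_i\in L$ of shape $\bar w$. Comparing weights gives $\sum_i\alpha_i=1$. For $c=\langle\varepsilon,\varepsilon\rangle$ we therefore have $[c,w]=\sum_i\alpha_i[c,w_i]$, and all these cuts have type $\lambda_S$. ■

The semantic functions of an S-attributed grammar need not even be computable. However, linearity of the language lets us replace them by simple ones.

**Proposition 8** *If an S-attributed grammar $G$ respects $\theta$ and $L=\mathrm L(G)$ is $\theta$-linear, then $L$ is generated by a multi-affine grammar with the same underlying context-free grammar.*

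**Proof** In $G$, the string $x(\kappa,\rho)$ depends only on $\rho$. Call it the yield of $\rho$. For each $N$ fix an $N$-environment $\kappa_N$, with $\kappa_S=\square$. Choose finitely many $N$-trees $\rho_{N,i}$ such that the vectors of the contexts $c_{N,i}=c(\kappa_N,\rho_{N,i})$ generate the vectors of all contexts $c(\kappa_N,\rho)$. Let $x_{N,i}$ be the yield of $\rho_{N,i}$.

For an integer vector $\alpha$ with sum $1$, put $c_N(\alpha)=\sum_i\alpha_ic_{N,i}$. Say that $\alpha$ *describes* $x$ (for $N$) if $x$ has the shape of an $N$-tree and $c_N(\alpha)\odot x\in L$. The yield of every $N$-tree has a description.

Consider a rule $p$ with head $N$ and body nonterminals $N_1,\dots,N_m$. For strings $x_l$ with shapes of $N_l$-trees, let $p(e;x_1,\dots,x_m)$ be the body with fields $e$ on its tags and with $x_l$ in place of $N_l$. Define
$$E(x_1,\dots,x_m)=\{(\alpha,e)\mid \alpha\text{ describes }p(e;x_1,\dots,x_m)\}.$$
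By Lemma 7, this set is empty or a coset of a lattice. It is nonempty if each $x_l$ is the yield of an $N_l$-tree, since the semantic functions are total.

Fix all arguments but the $l$-th, and take $f,g$ from Lemma 4 for $\lambda_{N_l}$. The context of the $l$-th argument in $c_N(\alpha)\odot p(e;x_1,\dots,x_m)$ has the shape of an $N_l$-environment and depends affinely on $(\alpha,e)$. Hence
$$E(\dots,x_l,\dots)=F^{-1}(g(x_l))$$
for an affine map $F$ independent of $x_l$. In particular, the nonempty sets of this form are translates of one another. Moreover, if $\beta$ describes $x_l$, then
$$g(x_l)=f(c_{N_l}(\beta))=\sum_i\beta_if(c_{N_l,i})=\sum_i\beta_ig(x_{N_l,i}).$$
So whenever $v_i\in E(\dots,x_{N_l,i},\dots)$ for all $i$, we have $\sum_i\beta_iv_i\in E(\dots,x_l,\dots)$.

Choose $v_{i_1\dots i_m}\in E(x_{N_1,i_1},\dots,x_{N_m,i_m})$ for all indices, and apply these two facts to one argument at a time. We obtain a lattice $D_p$ such that, whenever $\beta^l$ describes $x_l$ for each $l$,
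$$E(x_1,\dots,x_m)=\sum_{i_1,\dots,i_m}\beta^1_{i_1}\cdots\beta^m_{i_m}\,v_{i_1\dots i_m}+D_p.\tag{2}$$

Let the new grammar use descriptions as attributes. Its rule $p$ computes $(\alpha,e)$ by the right-hand side of (2), with parameters as the coefficients of a basis of $D_p$. This grammar is multi-affine. By induction, the attribute of each of its trees describes the yield of that tree. Since $c_S(\alpha)$ is empty, it generates a subset of $L$. Conversely, (2) and induction show that the yield of every $N$-tree of $G$ is the yield of an $N$-tree of the new grammar. ■

## 3. Learner

Fix $\theta$ and a target $L_*\in\mathcal L_\theta$. A hypothesis is a nonempty finite set $U$ of examples, and it denotes the language $\mathrm L(U)$ accepted by Algorithm 1. Given an input of shape $s$, this recognizer places the substrings of $s$ into the context shapes seen in $U$. For each resulting shape it keeps a lattice of vectors known to be valid, and it enlarges these lattices by Definition 3.

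Sums, preimages, bases and membership for lattices are computable in polynomial time through the Hermite normal form (Schrijver, 1986, Chapter 5). Iterating these operations could still produce numbers of exponential length. We prevent this with the following standard use of basis reduction (cf. van Hoeij, 2002).

**Lemma 9** *Given generators of a lattice $\Lambda\subseteq\mathbb Z^d$ and a positive integer $B$, one can compute in polynomial time a basis of a sublattice $\mathrm{Trim}_B(\Lambda)$ that contains every vector of $\Lambda$ with entries in $[-B,B]$. The basis vectors have Euclidean norm at most $2^ddB$.*

**Proof** The algorithm of Lenstra et al. (1982, Propositions 1.6 and 1.26) finds in polynomial time a basis $v_1,v_2,\dots$ of $\Lambda$ whose Gram–Schmidt vectors satisfy $|v_i|^2\le2^{j-1}|v_j^*|^2$ for $i\le j$. Let $j$ be the last index with $|v_j^*|\le dB$, or $0$ if there is none, and keep $v_1,\dots,v_j$. A lattice vector whose last nonzero coefficient has index $i$ has norm at least $|v_i^*|$. So if its entries lie in $[-B,B]$, then $i\le j$. ■

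For shapes $t$ and $r$, let $\mathrm{cut}_{t,r}\colon M_{t\odot r}\to M_t\oplus M_r$ be the linear map that copies the weight to both summands and distributes the fields. It sends the vector of $c\odot x$ to $[c,x]$. Let $\bar U$ be the set of shapes of $U$.

> **Algorithm 1: Deciding whether $w\in\mathrm L(U)$**
>
> 1. Reject if $w=\varepsilon$. Let $s:=\bar w$, $b:=\|U\|$ and $B:=2^{b(b+|s|)}$.
> 2. Let $\mathcal F:=\bar U\cup\{\,t\odot r\mid t\in\mathrm{Con}(\bar U),\ r\in\mathrm{Sub}(\{s\})\,\}$, and $\Lambda_q:=V_q(U)$ for $q\in\mathcal F$.
> 3. Repeat the following *round* $2|s|$ times.
>    - For each label $\lambda$ that occurs, let $H_\lambda$ be the sum of $\mathrm{cut}_{t,r}(\Lambda_{t\odot r})$ over all $t,r$ with $t\odot r\in\mathcal F$ and $\theta(t,r)=\lambda$.
>    - For all such $\lambda,t,r$, let $X:=\mathrm{cut}_{t,r}^{-1}(H_\lambda)$. If $X$ has a vector of weight $1$, let $\Lambda_{t\odot r}:=\Lambda_{t\odot r}+X$.
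>    - For each $q\in\mathcal F$, let $\Lambda_q:=\mathrm{Trim}_B(\Lambda_q)$.
> 4. Accept if and only if $\hat w\in\Lambda_s$.

> **Algorithm 2: Learning $\mathcal L_\theta$**
>
> Input: a presentation $\langle w_1,w_2,\dots\rangle$.
>
> For $i=1,2,\dots$: if $i=1$ or $w_i\notin\mathrm L(U)$, let $U:=\{w_1,\dots,w_i\}$. In either case, output $U$.

**Lemma 10** *If $U\subseteq L_*$, then $U\subseteq\mathrm L(U)\subseteq L_*$.*

**Proof** The vectors of the strings of $U$ have entries in $[-B,B]$, so trimming never removes them. This gives the first inclusion.

For the second, by Lemma 7 it suffices to show that $\Lambda_q\subseteq V_q(L_*)$ throughout. This holds initially. If it holds at the start of a round, then $H_\lambda\subseteq H_\lambda(L_*)$. By $\theta$-linearity, each vector of weight $1$ in $X$ is then the vector of a string of $L_*$. If there is such a vector $v$, these vectors generate $X$, because any $\xi\in X$ of weight $n$ equals $(\xi-(n-1)v)+(n-1)v$. So every lattice added to $\Lambda_q$ lies in $V_q(L_*)$. Trimming only shrinks $\Lambda_q$. ■

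It remains to find a finite sample that yields all of $L_*$. By Proposition 8, we may fix an affine or multi-affine grammar $G$ for $L_*$ that respects $\theta$. Call a node *elementary* if its parameter vector is zero or a unit vector, and call a tree or environment elementary if all its nodes are. We write $\hat c(\kappa,\rho)$ and $\hat x(\kappa,\rho)$ for the vectors of the two parts of a yield.

**Lemma 11**

*(i) Each $V_q(L_*)$ is generated by vectors of yields of elementary $S$-trees.*

*(ii) There is an integer $\gamma$ such that, if an elementary $S$-tree has a yield of length $n$, its fields have absolute value at most $2^{\gamma n}$. For affine $G$ we can take $\gamma=2\|G\|$.*

*(iii) For each $N$ there are finite sets $R_N=\{\rho_i\}_i$ of elementary $N$-trees and $K_N=\{\kappa_j\}_j$ of elementary $N$-environments with the following property. For every elementary $N$-tree $\rho$ there are integers $\alpha_i$, and for every elementary $N$-environment $\kappa$ there are integers $\beta_j$, such that*
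$$\hat c(\kappa',\rho)=\sum_i\alpha_i\,\hat c(\kappa',\rho_i),\qquad \hat x(\kappa,\rho')=\sum_j\beta_j\,\hat x(\kappa_j,\rho')$$
*for all $N$-environments $\kappa'$ and all $N$-trees $\rho'$.*

**Proof** (i) When everything else is fixed, the yield is an affine function of the parameter vector of one node. Every integer vector is an affine combination of zero and the unit vectors. Apply this to one node after another.

(ii) In the affine case, evaluate the outputs in dependency order, keeping an upper bound, initially $1$, on the absolute values seen. Each output multiplies this bound by at most one plus the sum of the absolute values of its coefficients. The product of these factors over one node is at most $2^{\|G\|}$, and there are fewer than $2n$ nodes. In the multi-affine case, let $C\ge1$ bound the sum of the absolute coefficients of every semantic function. By induction, the values in a subtree with $n'$ nodes are bounded by $C^{n'}$.

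(iii) It suffices to find integer vectors $\varphi(\rho)$ and $\psi(\kappa)$ of fixed dimensions such that $\hat c(\kappa,\rho)$ is a linear function of $\varphi(\rho)$ for each fixed $\kappa$, and $\hat x(\kappa,\rho)$ is a linear function of $\psi(\kappa)$ for each fixed $\rho$. We then choose $R_N$ so that $\varphi(R_N)$ generates the vectors $\varphi(\rho)$ of all elementary $N$-trees, and we choose $K_N$ likewise.

If $G$ is multi-affine, take $\psi(\kappa)=(1)$, and let $\varphi(\rho)$ be $1$ followed by the attributes of the root of $\rho$.

Let $G$ be affine. Let $\iota$ and $y$ be the inherited and synthesized vectors at the hole of $\kappa[\rho]$, with $y\in\mathbb Z^k$. Evaluating $\rho$ and $\kappa$ separately gives
$$y=P_\rho\iota+y_\rho,\qquad \iota=P_\kappa y+\iota_\kappa,$$
where each integer matrix or vector depends only on its subscript. For fixed $\kappa$ the fields of $c(\kappa,\rho)$ are affine in $y$, and for fixed $\rho$ the fields of $x(\kappa,\rho)$ are affine in $\iota$.

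A nonzero entry of $P_\rho P_\kappa$ witnesses a dependency path between the corresponding coordinates of $y$. By non-circularity, $(P_\rho P_\kappa)^k=0$, and so
$$y=\sum_{h<k}(P_\rho P_\kappa)^h(y_\rho+P_\rho\iota_\kappa).$$
Thus $y$ and $\iota$ are integer polynomials of degree at most $k+1$ in the entries of $(P_\rho,y_\rho)$, and likewise in those of $(P_\kappa,\iota_\kappa)$. Let $\varphi(\rho)$ and $\psi(\kappa)$ list all monomials of degree at most $k+1$ in the respective entries. ■

The next lemma generalizes the substitution rule (1) to trees and environments that exchange attribute values. Put $\Phi(\kappa,\rho)=[c(\kappa,\rho),x(\kappa,\rho)]$.

**Lemma 12** *For elementary $\kappa$ and $\rho$, with the coefficients of Lemma 11(iii),*
$$\Phi(\kappa,\rho)=\sum_i\alpha_i\Phi(\kappa,\rho_i)+\sum_j\beta_j\Phi(\kappa_j,\rho)-\sum_{i,j}\alpha_i\beta_j\Phi(\kappa_j,\rho_i).$$

**Proof** In the context summands of $M$, the first sum gives $\hat c(\kappa,\rho)$, and the other two cancel for each $j$. In the string summands, the second sum gives $\hat x(\kappa,\rho)$, and the other two cancel for each $i$. ■

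We may assume that $\square\in K_S$. Write $p(\rho^1,\dots,\rho^m)$ for the tree with root node $p$ and subtrees $\rho^l$. The *core set* $W_*$ consists of the yields of the following *core trees*, for all $N$ and $\kappa\in K_N$:

- $\kappa[\sigma]$ with $\sigma\in R_N$;
- $\kappa[p(\sigma^1,\dots,\sigma^m)]$, where $p$ is an elementary node with head $N$ and body nonterminals $N_1,\dots,N_m$ ($m\ge0$), and $\sigma^l\in R_{N_l}$.

This is a finite subset of $L_*$.

**Lemma 13** *If $W_*\subseteq U$ and $\|U\|\ge\gamma$, then $L_*\subseteq\mathrm L(U)$.*

**Proof** Run Algorithm 1 on a string $w\in L_*$ of shape $s$. Call an elementary $S$-tree *known* if its shape $q$ is in $\mathcal F$ and the vector of its yield is in $\Lambda_q$. Core trees are known initially. Shapes in $\mathcal F$ have length at most $b+|s|$, and $b\ge\gamma$. By Lemmas 9 and 11(ii), a known tree therefore stays known.

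We claim that if an elementary $N$-tree $\rho$ has $n$ nodes and $\bar\rho$ is a substring of $s$, then $\kappa[\rho]$ is known after $n-1$ rounds for every $\kappa\in K_N$. We use induction on $n$. Let $\rho=p(\rho^1,\dots,\rho^m)$. If $m=0$, then $\kappa[\rho]$ is a core tree. Otherwise, let $n'$ be the largest number of nodes of any $\rho^l$. We show, for $l=m,m-1,\dots,0$, that all trees
$$\kappa[p(\sigma^1,\dots,\sigma^l,\rho^{l+1},\dots,\rho^m)],\qquad\sigma^h\in R_{N_h},\tag{3}$$
are known after $n'-1+m-l$ rounds.

For $l=m$ these are core trees. To pass from $l$ to $l-1$, apply Lemma 12 to $\rho^l$ and the elementary environment
$$\kappa'=\kappa[p(\sigma^1,\dots,\sigma^{l-1},\square,\rho^{l+1},\dots,\rho^m)].$$
With $\rho_i\in R_{N_l}$ and $\kappa_j\in K_{N_l}$, three kinds of trees occur on the right-hand side, and all are already known:

- the trees $\kappa'[\rho_i]$ have the form (3) for $l$;
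- the trees $\kappa_j[\rho^l]$ are covered by the induction on $n$;
- the trees $\kappa_j[\rho_i]$ are core trees.

All the cuts involved have type $\lambda=\lambda_{N_l}$. Hence $\Phi(\kappa',\rho^l)\in H_\lambda$ in the next round.

The shape of $\kappa'[\rho^l]$ belongs to $\mathcal F$. Indeed, its part from the beginning of $\rho^l$ to the end of $\rho^m$ is a substring of $s$, and the rest is a context of the shape of a core tree. The vector of its yield has weight $1$ and lies in the corresponding preimage $X$. So $\kappa'[\rho^l]$ becomes known in that round. Since $n'-1+m\le n-1$, the case $l=0$ proves the claim.

Taking $\kappa=\square$, all elementary $S$-trees of shape $s$ are known after $2|s|$ rounds. By Lemma 11(i), $\hat w\in V_s(L_*)\subseteq\Lambda_s$. ■

Call a finite set $W'_*$ with $W_*\subseteq W'_*\subseteq L_*$ a *characteristic set* if $\|W'_*\|\ge\gamma$ or $W'_*=L_*$. One always exists. By Lemmas 10 and 13, for finite $U$,
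$$W'_*\subseteq U\subseteq L_*\implies\mathrm L(U)=L_*.\tag{4}$$

**Theorem 14** *For every typing $\theta$, Algorithm 2 identifies $\mathcal L_\theta$ in the limit from positive data. Each hypothesis language contains the examples read so far and is contained in the target.*

**Proof** The second statement follows from Lemma 10 and the update rule. Consider a time when the examples include a characteristic set. If $U$ is updated later, it becomes correct by (4) and is never updated again. Otherwise, $\mathrm L(U)$ contains every string of the presentation, so it equals $L_*$ by Lemma 10. ■

**Corollary 15** *The $\theta$-linear languages of affine grammars respecting $\theta$ are identifiable in the limit from positive data with affine attribute grammars as hypotheses.*

**Proof** Affine grammars can be enumerated, since non-circularity is decidable (Knuth, 1968). Their membership problem is decidable, because a shape has finitely many context-free derivations and each gives a linear Diophantine system in the parameters. At step $i$, run Algorithm 2 and output the first of the first $i$ grammars that agrees with $\mathrm L(U)$ on the first $i$ strings of a fixed enumeration of $\Sigma^+$. If there is none, output any grammar. Once $U$ has converged, the outputs converge to the first grammar for $L_*$. ■

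## 4. Learning efficiency

All time bounds count bit operations.

**Theorem 16** *Algorithm 1 runs in time polynomial in $\|U\|+\|w\|$, and Algorithm 2 updates its hypothesis in time polynomial in the size of the examples read. The polynomials do not depend on the target.*

**Proof** The set $\mathcal F$ has polynomially many shapes, each with polynomially many fields and decompositions. So each $H_\lambda$ lies in a summand of $M$ of polynomial dimension. By Lemma 9, the generators of the $\Lambda_q$ at the start of every round have size bounded by one fixed polynomial. A round computes sums, then preimages, then sums, and then trims. A lattice has a vector of weight $1$ exactly when the weights of its generators have greatest common divisor $1$. Hence each of the $2|s|$ rounds takes polynomial time. Algorithm 2 calls Algorithm 1 at most once per example. ■

Property (4) is the characteristic sample condition of de la Higuera (1997). Even the shortest string of a CFL can be exponentially long, so it is customary to let the size of the sample depend on the *thickness* (see Yoshinaka, 2008). This is the least $\tau$ such that every nonterminal $N$ has an $N$-tree with at most $\tau$ tags.

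We use a chain argument familiar from the analysis of affine programs (Karr, 1976; Granger, 1991).

**Lemma 17** *Consider finitely many seed vectors in $\mathbb Z^D$ and finitely many $D\times D$ integer matrices, all with entries of absolute value at most $2^\ell$. The least lattice that contains the seeds and is closed under the matrices is generated by a sequence of $\mathrm{poly}(D,\ell)$ nonzero vectors, each of which is a seed or the image of an earlier one under one of the matrices.*

**Proof** First append seeds or images that lie outside the current rational span, as long as possible. This takes at most $D$ steps and produces entries bounded by $(D2^\ell)^D$. The span now contains the seeds and is closed under the matrices. The index of the current lattice among the integer points of its span is the greatest common divisor of its maximal minors, so it is at most $D!\,(D2^\ell)^{D^2}$. Next append seeds or images that lie outside the current lattice, as long as possible. Each such step at least halves the index. ■

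**Theorem 18** *Let $G$ be a two-pass grammar of thickness $\tau$ that respects $\theta$ and has at most two nonterminals in each body. If $\mathrm L(G)$ is $\theta$-linear, it has a characteristic set of size polynomial in $\|G\|$ and $\tau$.*

**Proof** In a two-pass grammar $P_\rho=0$, so $y=y_\rho$ and $\iota=P_\kappa y_\rho+\iota_\kappa$. In the proof of Lemma 11(iii) we may therefore use
$$\varphi(\rho)=(1,y_\rho),\qquad\psi(\kappa)=(1,P_\kappa,\iota_\kappa).$$
We place these vectors in direct sums with one summand for each nonterminal, and extend the linear maps below by zero on the other summands. The dimensions are polynomial in $\|G\|$. For each nonterminal fix a tree with zero parameters and at most $\tau$ tags. We write $\omega$ for whichever of these trees fits.

*Trees.* For elementary nodes $p$, take the seeds $\varphi(p(\omega,\dots,\omega))$. Take also the linear maps that send $\varphi(\rho)$ to $\varphi(p(\rho))$, $\varphi(p(\rho,\omega))$ or $\varphi(p(\omega,\rho))$, as applicable. Their entries have $O(\|G\|\tau)$ bits by the estimate in Lemma 11(ii). Since the semantic functions are affine,
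$$\varphi(p(\rho^1,\rho^2))=\varphi(p(\rho^1,\omega))+\varphi(p(\omega,\rho^2))-\varphi(p(\omega,\omega)).$$
By induction, the lattice of Lemma 17 contains $\varphi(\rho)$ for every elementary $\rho$. Each vector in the sequence of that lemma belongs to an elementary tree, and each step adds $O(\tau)$ nodes. This gives sets $R_N$ of polynomially many trees of polynomial size.

*Environments.* Let $\kappa'$ be $\kappa[p(\square,\sigma)]$, $\kappa[p(\sigma,\square)]$ or $\kappa[p(\square)]$, and let $y$ be the synthesized vector at the new hole. The head of $p$ synthesizes $A_1y+e_1$, and the new hole inherits
$$A_2\bigl(P_\kappa(A_1y+e_1)+\iota_\kappa\bigr)+A_3y+e_2.$$
Here the $A_i$ depend only on the rule and the position of the hole, and $e_1,e_2$ are affine in $y_\sigma$. So $\psi(\kappa')$ is linear in $\psi(\kappa)$ for fixed $\sigma$, and linear in $\varphi(\sigma)$ for fixed $\kappa$.

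Apply Lemma 17 to the seed $\psi(\square)$ and the maps $\psi(\kappa)\mapsto\psi(\kappa')$, with $p$ elementary and $\sigma$ taken from the sets $R_N$. Their entries have polynomially many bits. By linearity in $\varphi(\sigma)$, the resulting lattice is closed under these maps for all elementary $\sigma$. It therefore contains $\psi(\kappa)$ for every elementary $\kappa$. This gives sets $K_N$ of polynomially many environments of polynomial size.

Bodies have at most two nonterminals, so there are polynomially many core trees. By Lemma 11(ii), $\|W_*\|$ is polynomial.

*Padding.* It remains to find a subset of $L_*=\mathrm L(G)$ of polynomial size that either has size at least $\gamma=2\|G\|$ or is all of $L_*$.

Suppose that some string of $L_*$ has length at least $\gamma$. Build its derivation from the top, with zero parameters, starting with $\omega$ and repeatedly replacing an $\omega$ by some $p(\omega,\dots,\omega)$. Each step adds at most $\|G\|+2\tau$ tags. The first yield of length at least $\gamma$ thus has polynomial size, and it suffices.

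Otherwise, all yields of elementary $S$-trees have polynomial size. If two distinct ones $w,w'$ have the same shape, take the strings $(1-i)w+iw'$ for $0\le i<\gamma$, which lie in $L_*$ by Lemma 7. If not, Lemma 11(i) shows that every string of $L_*$ is such a yield, and we take $\min(\gamma,|L_*|)$ of them. ■

Theorem 18 applies to all three languages of Example 1, with the typings of Example 2.

## 5. Discussions

Clark and Eyraud's substitution rule is the three-term linear relation (1). Admitting all integer relations between cuts changes nothing when letters have no fields. When they do, it lets a finite sample determine attribute values that the sample never exhibits. After convergence, Algorithm 1 computes a lattice whose vectors of weight $1$ are exactly the valid strings of the given shape. It can therefore fill in lengths and checksums as well as check them.

Our result does not subsume that of Numaya et al. (2023). Their predicates may describe arbitrary learnable sets of letters, whereas our tags are visible and our constraints are linear. Nor does it cover the disequality tests of register grammars (Cheng and Kaminski, 1998).

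Three questions remain open. The first is whether an attribute grammar, rather than a recognizer, can be produced with polynomial time and data, since Corollary 15 gives no such bound. The second is how much data is needed outside the two-pass grammars of Theorem 18. The third is whether Theorem 14 extends to grammars that combine inherited attributes with polynomial semantic functions. Our proof uses the form of the semantic functions only through Lemma 11, so any class satisfying that lemma is learned by the same algorithm.

## Appendix A.

We prove Proposition 2.

(a) For $j\in\mathbb N\cup\{\infty\}$, let
$$L_j=\{\,\mathsf h(n)\,\mathsf a(z_n)\cdots\mathsf a(z_1)\,\#\,\mathsf b(z_1)\cdots\mathsf b(z_n)\mid n\ge0,\ z_i\in\mathbb Z,\ z_i=0\text{ for }i>j\,\}.$$
Each $L_j$ is closed under affine combinations. It is generated by an affine S-attributed grammar with one attribute counting $n$. For finite $j$, separate nonterminals handle the innermost $j$ levels.

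To check substitutability, let $x$ and $y$ share the context $c=\langle u,v\rangle$.

- If $c$ contains $\#$, it contains all the $\mathsf a$'s or all the $\mathsf b$'s. It then determines the whole string, so $x=y$.
- If $c$ does not contain $\#$ and $u=\varepsilon$, then each of $x$ and $y$ determines its whole string and has $c$ as its only context.
- Otherwise $c$ determines $n$, so $x$ and $y$ have the same shape $\mathsf a^i\#\mathsf b^k$. They can differ only in $z_1,\dots,z_{\min(i,k)}$, and both occurrences of each of these values lie inside the substring. Replacing $x$ by $y$ therefore preserves membership in any context.

Every finite subset of $L_\infty$ is contained in some $L_j\subsetneq L_\infty$, so Theorem 1 applies.

(b) Let $L=\{\,\#_0\mathsf a^n\#_1\mathsf a^n\#_2\mathsf a^n\#_3\mid n\ge1\,\}$. It is generated by synthesizing the three lengths and testing them for equality. Its nonempty finite subsets need no attributes.

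Every subset of $L$ is substitutable. Suppose that $x$ and $y$ share a context $c$. The two boundaries of $x$ split at most two of the three blocks $\#_{i-1}\mathsf a^n\#_i$ of $c\odot x$. If an unsplit block lies in $c$, then $c$ determines $n$, so $x=y$. Otherwise both delimiters of some block are absent from $c$. Then each of $x$ and $y$ contains a whole block and has $c$ as its only context.

The class thus contains $L$ and all its nonempty finite subsets, and Theorem 1 applies again. ■
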